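\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\anc}[1]{\langle #1\rangle}

\title{\LARGE \bf Exact Equilibria of the Network Monitoring Game\\ on Planar Flow Networks with Few Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero-sum monitoring game with heterogeneous component criticalities on networks with fixed flow directions, where a sensor monitors every component upstream of it. Let the network have $n$ vertices and $s$ sources. We prove that if it is planar, or more generally excludes a fixed apex graph as a minor, then an exact Nash equilibrium can be computed in time $n^{O(\sqrt s)}$ from a single linear program, for any number of sensors. If the attacker may strike several components and also disable up to $r$ sensor locations, the bound is $n^{O((r+1)\sqrt s)}$. We then show that these results are tight. On planar networks, the exponent $(r+1)\sqrt s$ is optimal up to a constant factor for linear descriptions of the guarantees that the operator can achieve. For $r=0$, it is also optimal for arbitrary algorithms under the Exponential Time Hypothesis. On every minor-closed class that does not exclude an apex graph, the game is NP-hard with a single source.
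\end{abstract}

\section{Introduction}

A water utility can afford far fewer sensors than it has points at which a contaminant could be injected. An attacker who knows where the sensors are will avoid them. The utility should therefore randomize their positions, and it should favor the components whose loss would be most damaging.

Milo\v{s}evi\'c, Dahan, Amin, and Sandberg~\cite{source}, building on~\cite{dahan}, modeled this problem as a zero-sum game. The operator places $b_1$ sensors, the attacker selects a component, and the operator loses the criticality of that component if no sensor monitors it. They found a Nash equilibrium (NE) for disjoint monitoring sets and for $b_1=1$. For other instances they proposed approximate equilibria and column generation. They tested the latter on water networks, in which a sensor monitors everything upstream of it, and saw the running time grow rapidly with $b_1$. They left three problems open: equilibria in the general case, attacks on several components, and sensors that can themselves be attacked.

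Later work on this game and its variants gives closed-form solutions for disjoint monitoring sets, and otherwise uses integer programming or approximation~\cite{journal,mccann}. There is a reason for this. Solving the game for all criticalities is as hard as weighted maximum coverage over the monitoring sets~\cite{xu}. For upstream sets, maximum coverage is NP-hard to approximate better than $1-1/e$, even in acyclic networks with one source~\cite{bordewich}. Exact polynomial algorithms are known for tree-like networks, such as those with disjoint cycles~\cite{bordewich} or bounded treewidth~\cite{jones}. For the related problem of covering by metric balls in undirected planar graphs, the exponent of the running time is of order $\sqrt{b_1}$~\cite{marx}.

Distribution networks, however, have two features at once. They are planar or nearly so, and they are fed from a few reservoirs and tanks. Our aims are: (i)~to show that the two features together make the game exactly solvable, although neither suffices alone; (ii)~to determine how far each can be relaxed. Throughout, we use the upstream monitoring model of~\cite{source}, so flow directions are fixed and detection is not limited by travel time or dilution.

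We make three contributions. First, we describe the equilibria by one linear program, built on a division of the network into nested districts (Theorem~\ref{thm:lp}). The program is small if the border of every district is covered by a few directed paths, however long these paths are. It allows the attacker to strike any number of components and to disable up to $r$ sensor locations.

Second, we prove that $O(\sqrt s)$ paths suffice in every planar network with $s$ sources. The same holds in every class that excludes a fixed apex graph as a minor, which includes networks with a bounded number of pipe crossings. This gives an exact NE in time $n^{O((r+1)\sqrt s)}$ (Theorem~\ref{thm:main}). For these networks, and for fixed $s$ and $r$, the game with overlapping sets, several targets, and insecure sensors is thus solved in polynomial time for all sensor budgets. To our knowledge, polynomial solvability is new even for deterministic maximum coverage in planar networks with one source.

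Third, we prove matching lower bounds. On planar networks, the dependence on $s$ is optimal under the Exponential Time Hypothesis (Theorem~\ref{thm:time}). For the size of linear descriptions, the dependence on both $s$ and $r$ is optimal without any hypothesis (Theorem~\ref{thm:size}). If no apex graph is excluded, one source already makes the game NP-hard. This classifies the complexity of the game of~\cite{source}, under upstream monitoring, on all minor-closed classes (Corollary~\ref{cor:classes}).

The proofs draw on several earlier ideas. Thorup~\cite{thorup} used separators made of directed paths to encode planar reachability. Our decomposition of embedded graphs extends a construction of Eppstein~\cite{eppstein}, and its square root arises as in the Voronoi method of~\cite{marx}. Recording the effect of each side of a cut on the other side by a small representative set comes from~\cite{buixuan,belmonte}. The passage from such a recursion to a linear program is due to~\cite{martin}. Our additions are the bound of $O(\sqrt s)$ paths in apex-minor-free networks, its use to summarize any number of sensors by a few, and a planar hardness construction that needs few sources.

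Section~\ref{sec:game} defines the game, and Section~\ref{sec:exact} derives the linear program. Section~\ref{sec:sources} constructs the districts and proves the main theorem. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} closes with open questions.

\section{Game Description}\label{sec:game}

The network is a directed graph $G$ with vertex set $\cN$, where $n=|\cN|\ge2$. Arcs point in the direction of flow, and directed cycles are allowed. We write $H$ for the underlying simple undirected graph. Properties such as planarity always refer to $H$. Let $D(u)$ be the set of vertices reachable from $u$ in $G$, including $u$ itself.

The components $\cE$ and the sensor locations $\cV$ are nonempty subsets of $\cN$. A pipe can be made a component or a location by subdividing it. Sensors placed at $V\subseteq\cV$ monitor the set
\[
E_V=\{e\in\cE \mid V\cap D(e)\neq\emptyset\}.
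\]
The water networks of~\cite{source} are the case $\cE=\cV=\cN$.

The \emph{number of sources} $s$ is the least size of a set of vertices from which all vertices are reachable. In an acyclic network, it is the number of vertices without incoming arcs. If every junction carries flow, conservation of mass implies that only reservoirs and draining tanks can be such vertices.

Fix integers $1\le b_1\le n$, $1\le b_2\le|\cE|$, and $r\ge0$, and rational criticalities $w_e\in(0,1]$. In the game $\Gamma$, the operator (P1) selects a placement from $\cA_1=\{V\subseteq\cV\mid |V|\le b_1\}$. Simultaneously, the attacker (P2) selects a set $A\subseteq\cE$ of $b_2$ targets, and a set of locations to disable from $\cR=\{R\subseteq\cV\mid |R|\le r\}$. P1 minimizes and P2 maximizes the loss
\[
l(V,A,R)=\sum_{e\in A\setminus E_{V\setminus R}}w_e .
\]
We call the case $b_2=1$, $r=0$ the \emph{basic game}. This is the game of~\cite{source}.

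Let $L(\sigma_1,\sigma_2)$ be the expected loss under mixed strategies $\sigma_1$ and $\sigma_2$. A profile $(\sigma_1^*,\sigma_2^*)$ is a NE if
$L(\sigma_1^*,\sigma_2)\le L(\sigma_1^*,\sigma_2^*)\le L(\sigma_1,\sigma_2^*)$
for all $\sigma_1,\sigma_2$. The middle term is the value of the game.

A strategy of P1 affects the loss only through its \emph{miss probabilities}
\[
q_{e,R}(\sigma_1)=\Pr_{V\sim\sigma_1}[\,V\cap D(e)\subseteq R\,],\qquad e\in\cE,\ R\in\cR,
\]
because
\begin{equation}\label{eq:loss}
L(\sigma_1,(A,R))=\sum_{e\in A}w_e\,q_{e,R}(\sigma_1).
\end{equation}
The bounds on these probabilities that P1 can enforce form the \emph{guarantee polytope}
\[
\cQ=\{q\in[0,1]^{\cE\times\cR}\mid q\ge q(\sigma_1)\text{ for some }\sigma_1\}.
\]
It does not depend on $w$ or $b_2$. It is the convex hull of the binary vectors $q$ with $q\ge q(V)$ for some $V\in\cA_1$. Indeed, any point of $\cQ$ is the mean of such a vector, obtained by drawing $V$ and then raising each zero entry of $q(V)$ to one with a suitable probability.

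A \emph{linear description} of a polytope is a system of linear constraints whose solution set is mapped onto the polytope by an affine map. Its size is the number of inequalities. Running times are stated without a factor polynomial in the bit length of $w$.

\section{Exact Equilibrium Strategies}\label{sec:exact}

In this section, we assume that the network has been divided into districts with simple borders, and we derive the equilibria from this division.

\subsection{Districts and Signatures}

A \emph{chain} is a set of vertices in which, of any two, one is reachable from the other. The vertices of a directed path form a chain. We write $\bar U=\cN\setminus U$.

\begin{definition}
A set $U\subseteq\cN$ is \emph{$k$-thin} if some union of at most $k$ chains contains an endpoint of every arc between $U$ and $\bar U$, in either direction. A \emph{hierarchy of width $k$} is a rooted binary tree of nonempty $k$-thin sets, called \emph{districts}. Its root is $\cN$, its leaves are the singletons, and every non-leaf district is the disjoint union of its two children.
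\end{definition}

An attack on $e$ is detected whenever more than $r$ sensors lie downstream of $e$, and then their identity is irrelevant. We therefore define the truncation $[S]=S$ if $|S|\le r$, and $[S]=\top$ otherwise. The operation $[S]\vee[S']=[S\cup S']$ is well defined. The \emph{signature} of $S\subseteq\cV$ on $W\subseteq\cN$ is the vector
\[
\tau(S,W)=\big([S\cap D(u)]\big)_{u\in W}.
\]
With $\vee$ applied entrywise, we have
\begin{equation}\label{eq:union}
\tau(S\cup S',W)=\tau(S,W)\vee\tau(S',W).
\end{equation}
Let $\cT(U)=\{\tau(S,\bar U)\mid S\subseteq\cV\cap U\}$ be the set of effects that sensors in $U$ can have on the rest of the network. The next lemma shows that each effect is produced by a few sensors.

\begin{lemma}\label{lem:few}
If $U$ is $k$-thin and $S\subseteq\cV\cap U$, then some $S'\subseteq S$ with $|S'|\le k(r+1)$ satisfies $\tau(S',\bar U)=\tau(S,\bar U)$.
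\end{lemma}
\begin{proof}
Let $X$ be the union of the chains in the definition. As $v$ runs over one chain, the sets $S\cap D(v)$ are nested. Hence $S$ can be ordered so that each of them is an initial segment. Mark the first $\min\{r+1,|S|\}$ elements of this order. Do this for each chain, and let $S'$ be the set of marked elements.

Let $u\in\bar U$. Every directed path from $u$ to $S$ meets $X$, so
\[
S\cap D(u)=\bigcup_{v\in X\cap D(u)}\big(S\cap D(v)\big).
\]
If a set on the right has more than $r$ elements, it has at least $r+1$ marked elements, and both signatures equal $\top$ at $u$. Otherwise every element on the right is marked, and $S'\cap D(u)=S\cap D(u)$.
\end{proof}

The complement of a $k$-thin set is $k$-thin. Thus, for every district $U$, the sets $\cT(U)$ and $\cT(\bar U)$ have at most $(n+1)^{k(r+1)}$ elements, and they can be listed by enumeration.

\subsection{Hierarchical Monitoring Plans}

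Fix a hierarchy of width $k\ge1$. A \emph{state} of a district $U$ is a triple
\[
(\alpha,\beta,j)\in\cT(U)\times\cT(\bar U)\times\{0,\dots,b_1\}.
\]
Here $\alpha$ is the monitoring that $U$ provides to the outside, $\beta$ is the monitoring that it receives from the outside, and $j$ is its number of sensors. States are connected by \emph{moves} of two kinds.

Let $U$ have children $U'$ and $U''$. A move of $U$ consists of $\alpha'\in\cT(U')$, $\alpha''\in\cT(U'')$, $\beta\in\cT(\bar U)$, and integers $j',j''\ge0$ with $j'+j''\le b_1$. It \emph{leaves} the state $(\alpha'\vee\alpha'',\beta,j'+j'')$ of $U$, and it \emph{enters} the states
\[
(\alpha',\beta\vee\alpha'',j')\ \text{of }U',\qquad(\alpha'',\beta\vee\alpha',j'')\ \text{of }U''.
\]
The three joins are taken on $\bar U$, $U'$, and $U''$, respectively. These triples are states by~\eqref{eq:union}.

Let $U=\{u\}$. A move of $U$ consists of $S\subseteq\cV\cap U$ and $\beta\in\cT(\bar U)$. It leaves the state $(\tau(S,\bar U),\beta,|S|)$ and enters none. In this case $\beta$ has a single entry, and we call $[S]\vee\beta$ the \emph{report} of the move.

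A \emph{run} is a choice of one move for every district, such that the move of each child leaves the state entered by the move of its parent. The placement of a run is the union of the sets $S$ chosen at the leaves.

\begin{lemma}\label{lem:runs}
The placements of runs are exactly the elements of $\cA_1$. In a run with placement $V$, the report at $\{u\}$ is $[V\cap D(u)]$.
\end{lemma}
\begin{proof}
We claim that in a run with placement $V$, the move of each district $U$ leaves the state
\begin{equation}\label{eq:state}
\big(\tau(V\cap U,\bar U),\ \tau(V\setminus U,U),\ |V\cap U|\big).
\end{equation}
The first and third entries are correct by~\eqref{eq:union} and induction from the leaves. The second entry is correct at the root, since $\cT(\emptyset)=\{\tau(\emptyset,\cN)\}$. If it is correct at $U$, then it is correct at a child $U'$, because $V\setminus U'=(V\setminus U)\cup(V\cap U'')$ and the first entry at $U''$ is correct. This proves the claim. At the root it gives $|V|\le b_1$, and at the leaves it gives the reports.

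Conversely, let $V\in\cA_1$. By~\eqref{eq:union}, the states~\eqref{eq:state} are connected by moves, and these form a run with placement $V$.
\end{proof}

A \emph{plan} is a vector $x\ge0$, indexed by the moves of all districts, that satisfies
\begin{equation}\label{eq:plan}
\sum_{m\text{ move of }\cN}x_m=1,\qquad
\sum_{m\text{ enters }\zeta}x_m=\sum_{m\text{ leaves }\zeta}x_m
\end{equation}
for every state $\zeta$ of every district other than $\cN$. Let $\cX$ be the set of plans. Let $q_{e,R}(x)$ be the sum of $x_m$ over the moves of $\{e\}$ whose report is a subset of $R$; the report $\top$ is not counted. This is a linear function of $x$.

A plan defines a strategy $\sigma_x$ as follows. P1 draws a move $m$ of $\cN$ with probability $x_m$. Whenever a state is entered, she draws a move that leaves it, with probability proportional to $x_m$. By~\eqref{eq:plan}, this is always possible. She then uses the placement of the resulting run.

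\begin{lemma}\label{lem:plans}
Every $x\in\cX$ satisfies $q(\sigma_x)=q(x)$. For every strategy $\sigma_1$, some $x\in\cX$ satisfies $q(x)=q(\sigma_1)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:plan} and induction from the root, $\sigma_x$ uses each move $m$ with probability $x_m$. Since $|R|\le r$, Lemma~\ref{lem:runs} shows that $V\cap D(e)\subseteq R$ exactly when the report at $\{e\}$ is a subset of $R$. This proves the first claim. For the second, fix one run for each placement, and let $x_m$ be the probability that the run of $V\sim\sigma_1$ uses $m$.
\end{proof}

\subsection{The Equilibrium Program}

Consider the following linear program in $x\in\cX$, $\mu\ge0$, and free variables $z$ and $\lambda$:
\begin{align}
(\mathcal P)\quad\text{minimize}\ \ &z\notag\\
\text{subject to}\ \ &b_2\lambda_R+\textstyle\sum_{e\in\cE}\mu_{e,R}\le z\quad\forall R,\label{eq:c1}\\
&w_e\,q_{e,R}(x)\le\lambda_R+\mu_{e,R}\quad\forall e,R.\label{eq:c2}
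\end{align}
We call a plan optimal if it is part of an optimal solution.

\begin{theorem}\label{thm:lp}
Let a hierarchy of width $k\ge1$ be given.
(i)~The optimal value of $(\mathcal P)$ is the value of $\Gamma$.
(ii)~A strategy $\sigma_1$ belongs to a NE if and only if $q(\sigma_1)=q(x)$ for an optimal plan $x$. In particular, $\sigma_x$ belongs to a NE for every optimal plan $x$.
(iii)~The program $(\mathcal P)$ and a linear description of $\cQ$ have size $n^{O(k(r+1))}$. A NE, listed explicitly, can be computed in time $n^{O(k(r+1))}$.
\end{theorem}
\begin{proof}
Fix $x$ and $R$. By linear programming duality, the least value of the left side of~\eqref{eq:c1} subject to~\eqref{eq:c2} is the sum of the $b_2$ largest numbers $w_eq_{e,R}(x)$. By~\eqref{eq:loss}, the least feasible $z$ for this $x$ is therefore the worst-case loss of any strategy with miss probabilities $q(x)$. Claims (i) and (ii) follow from Lemma~\ref{lem:plans} and the minimax theorem.

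By Lemma~\ref{lem:few}, there are $O(nb_1^2(n+1)^{3k(r+1)})$ moves and states, and $|\cR|\le(n+1)^r$. Hence $(\mathcal P)$ can be written down and solved in the stated time. By Lemma~\ref{lem:plans}, the constraints $x\in\cX$ and $q(x)\le q\le\mathbf 1$ describe $\cQ$.

To list a strategy of P1, start from an optimal plan $x$. Following positive entries from the root gives a run. Subtract from $x$ the largest multiple of its incidence vector that keeps $x\ge0$. This preserves the balance equations in~\eqref{eq:plan} and sets at least one more entry to zero. When the moves of the root reach zero, so do all others. Repeating the step therefore writes $x$ as a convex combination of at most as many runs as there are moves. Their placements form a strategy with miss probabilities $q(x)$.

For P2, let $z^*$ be the optimal value, and let $\pi_R\ge0$ and $\rho_{e,R}\ge0$ be optimal multipliers of~\eqref{eq:c1} and~\eqref{eq:c2}. Strong duality gives
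\[
\sum_R\pi_R=1,\qquad\sum_e\rho_{e,R}=b_2\pi_R,\qquad\rho_{e,R}\le\pi_R,
\]
\begin{equation}\label{eq:dual}
\min_{x\in\cX}\ \sum_{e,R}w_e\,\rho_{e,R}\,q_{e,R}(x)=z^*.
\end{equation}
Let P2 draw $R$ with probability $\pi_R$. She then partitions $[0,b_2)$ into half-open intervals of lengths $\rho_{e,R}/\pi_R\le1$, one for each $e$. She draws $t$ uniformly from $[0,1)$, and attacks the components whose intervals contain one of $t,t+1,\dots,t+b_2-1$. This gives at most $n+1$ target sets for each $R$. The probability that she disables $R$ and attacks $e$ is $\rho_{e,R}$. By~\eqref{eq:dual} and Lemma~\ref{lem:plans}, she obtains at least $z^*$ against every strategy of P1.
\end{proof}

The strategy $\sigma_x$ has a simple interpretation. P1 divides her sensors at random between two districts, each district divides its share between its two parts, and so on. Once a district knows its state, it randomizes independently of everything outside it. It needs only its budget and two signatures, each of which is specified by at most $k(r+1)$ locations. The number of locations involved in this coordination does not grow with $b_1$.

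\section{Networks with Few Sources}\label{sec:sources}

We now construct hierarchies of width $O(\sqrt s)$. Small vertex separators would not suffice: a square grid with all arcs pointing right or up has one source and treewidth $\sqrt n$.

\subsection{Preliminaries}

A \emph{tree decomposition} of a graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The treewidth is the least possible size of a largest bag, minus one. We use three standard facts~\cite[Ch.~7]{cygan}. The bags that meet a connected subgraph form a subtree. Every clique lies in a bag. For every vertex set $Z$, deleting a suitable bag leaves at most $|Z|/2$ vertices of $Z$ in each connected component.

A \emph{minor} of a graph is obtained by deleting vertices and edges and contracting edges. An \emph{apex graph} is a graph that can be made planar by deleting at most one vertex. The graphs that can be drawn in a fixed surface exclude the apex graph $K_{3,t}$ as a minor for some $t$. So do the graphs that can be drawn in the plane with a bounded number of crossings.

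Let $F$ be a spanning forest of an undirected graph, with a root in each tree. The \emph{root path} of a vertex consists of that vertex and its ancestors. We write $\anc Z$ for the union of the root paths of the vertices in $Z$.

\begin{definition}
The \emph{$F$-width} of the graph is the least $k$ for which it has a tree decomposition with every bag contained in a union of at most $k$ root paths.
\end{definition}

A network with $s$ sources has a spanning forest with $s$ trees in which every edge is an arc from parent to child. We call it a \emph{supply forest}. It is found by a graph search started from one vertex in each strongly connected component that has no incoming arc. Its root paths are chains.

\begin{lemma}\label{lem:hier}
If $F$ is a supply forest and $H$ has $F$-width at most $k$, then a hierarchy of width $3k+3$ can be computed from $G$ and $F$ in time $n^{O(k)}$.
\end{lemma}
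\begin{proof}
We recursively split pairs $(C,Z)$ such that $C\ne\emptyset$, $|Z|\le2k+2$, and every neighbor of $C$ outside $C$ lies in $\anc Z$. We start from $(\cN,\emptyset)$.

By the third fact above, there is a set $Y$ with $|Y|\le k$ such that every connected component of $H-\anc Y$ contains at most $|Z|/2$ vertices of $Z$. Find $Y$ by enumeration, and add one vertex of $C$ to it. Split $C$ into \emph{parts}: the singletons of $C\cap\anc Y$, and the connected components of the graph induced by $C\setminus\anc Y$. Every edge leaving a part has an endpoint in $\anc{Y\cup Z}$, so every union of parts is $(3k+3)$-thin. We arrange the parts as the leaves of an arbitrary binary tree with root $C$.

Let $C'$ be a part of the second kind, and let $K$ be the connected component of $H-\anc Y$ that contains it. Put $Z'=Y\cup(Z\cap K)$, so that $|Z'|\le2k+2$. Consider a neighbor $v$ of $C'$ outside $C'\cup\anc Y$. Then $v\in K$ and $v\notin C$, so $v$ lies on the root path of some $u\in Z$. The forest path from $v$ down to $u$ avoids $\anc Y$, since $\anc Y$ contains all ancestors of its vertices. Thus $u\in K$ and $v\in\anc{Z'}$. We may therefore recurse on $(C',Z')$.

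Every call creates a leaf of the hierarchy, so there are at most $n$ calls. If $k$ is unknown, we try $k=1,2,\dots$ until no enumeration fails.
\end{proof}

\subsection{Planar and Apex-Minor-Free Networks}

The next two statements concern undirected graphs and arbitrary rooted forests.

\begin{lemma}\label{lem:surface}
For every $g\ge0$ there is a constant $c_g$ with the following property. If $H$ can be drawn in a surface of Euler genus $g$, and $F$ is a rooted spanning forest with $s$ trees, then $H$ has $F$-width at most $c_g\sqrt s$.
\end{lemma}
\begin{proof}
Add vertices and edges to obtain a triangulation of the surface. Extend $F$ to the new vertices without changing the roots or the parents of old vertices. Every root path of the new forest meets the old vertices in a root path of the old forest. Hence it suffices to treat a triangulation $H$.

Let $H^*$ be the graph whose vertices are the faces of $H$, with one dual edge for each edge of $H$ outside $F$. It is connected. Indeed, the edges of $H$ that separate a nonempty proper set of faces from the other faces form a nonempty subgraph with even degrees, so they cannot all lie in $F$. If $H$ has $n_0$ vertices, $n_1$ edges, and $n_2$ faces, then Euler's formula shows that $H^*$ has
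\[
n_1-(n_0-s)=n_2+s+g-2
\]
edges. Its degrees are at most three.

Repeatedly delete vertices of degree one from $H^*$ and suppress vertices of degree two. The number of edges minus the number of vertices remains $s+g-2$. We end with a single vertex, possibly with a loop, or with a cubic multigraph on $2(s+g-2)$ vertices drawn in the same surface. A graph with $N$ vertices and no $K_t$ minor has treewidth at most $t^{3/2}\sqrt N$~\cite{ast}. The reduced graph thus has treewidth $O(\sqrt s)$ for fixed $g$. Undoing the reductions does not raise the treewidth above the maximum of this bound and two.

Take a tree decomposition of $H^*$ with bags of size $O(\sqrt s)$. Replace each bag $B$ by $\anc Y$, where $Y$ is the set of corners of the faces in $B$. Then $|Y|\le3|B|$, and every edge of $H$ lies in a new bag. It remains to show that the new bags containing a vertex $v$ form a subtree.

Let $F_v$ be the subtree formed by $v$ and its descendants, and let $\Phi_v$ be the set of faces with a corner in $F_v$. The vertex $v$ lies in the new bag exactly when $B$ meets $\Phi_v$. So it suffices to show that $\Phi_v$ is connected in $H^*$. A thin neighborhood of the tree $F_v$ is a disk. Its boundary is a closed curve that visits exactly the faces in $\Phi_v$. The only edge of $F$ that this curve can cross is the edge from $v$ to its parent, and it crosses that edge once. Cutting the curve at this crossing, if there is one, gives a walk in $H^*$ with vertex set $\Phi_v$.
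\end{proof}

The Appendix extends the lemma as follows.

\begin{proposition}\label{prop:apex}
For every apex graph $J$ there is a constant $c_J$ with the following property. If $H$ has no $J$ minor, and $F$ is a rooted spanning forest with $s$ trees, then $H$ has $F$-width at most $c_J\sqrt s$.
\end{proposition}

\begin{theorem}\label{thm:main}
Fix an apex graph $J$. On networks with $s$ sources and no $J$ minor, and in particular on planar networks, an exact NE of $\Gamma$ can be computed in time
\[
n^{O((r+1)\sqrt s)}
\]
for all $b_1$, $b_2$, and $w$. The program $(\mathcal P)$ and a linear description of $\cQ$ can be constructed within the same bound. The implied constant depends only on $J$. If $J$ is planar, the bound improves to $n^{O(r+1)}$ for every $s$.
\end{theorem}
\begin{proof}
Compute a supply forest $F$. By Proposition~\ref{prop:apex}, or by Lemma~\ref{lem:surface} for planar networks, $H$ has $F$-width $O(\sqrt s)$. Now apply Lemma~\ref{lem:hier} and Theorem~\ref{thm:lp}. If $J$ is planar, then $H$ has bounded treewidth~\cite{rs}. Its $F$-width is then bounded too, since each vertex lies on its own root path.
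\end{proof}

The algorithm needs neither a drawing of the network nor the graph $J$. These enter only in the analysis.

The theorem also covers deterministic placement. Minimize $\sum_e c_e\,q_{e,\emptyset}(x)$ over $\cX$ with $r=0$, for given weights $c_e\ge0$, and decompose the minimizer into runs. Each of these runs gives a placement of maximum monitored weight. Thus the pricing problem in the column generation of~\cite{source,journal} is solved in time $n^{O(\sqrt s)}$ on these networks, and so is the minimum set cover problem used there. Maximizing all-paths phylogenetic diversity~\cite{bordewich,jones} is a special case with $s=1$, and is therefore polynomial on planar networks.

\section{Lower Bounds}\label{sec:lower}

In this section, we show that the square root and the excluded apex graph in Theorem~\ref{thm:main} are both necessary. All networks constructed here are acyclic and have $\cE=\cV=\cN$.

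\subsection{Encoding a Grid with Few Sources}

Let $d,M\ge2$. A \emph{grid system} has one variable with values in $\{1,\dots,M\}$ for each cell of a $d\times d$ grid, and a set of allowed pairs of values for each two adjacent cells. A solution is an assignment in which all adjacent pairs are allowed. The \emph{solution polytope} is the convex hull of the incidence vectors of solutions, with one coordinate for each cell and value.

For $r=0$, put $\cY=\{\mathbf 1-q\mid q\in\cQ\}$. The vertices of $\cY$ are the incidence vectors of the subsets of the sets $E_V$, $V\in\cA_1$.

\begin{lemma}\label{lem:grid}
Given a grid system, one can construct in polynomial time an acyclic planar network with $O(d^2M^2)$ vertices and at most $6d^2$ sources, a budget $b_1$, and a linear inequality $\phi(y)\le\theta$ with integer coefficients that is valid for $\cY$. The face of $\cY$ on which $\phi(y)=\theta$ projects onto the solution polytope. In particular, it is empty if and only if there is no solution.
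\end{lemma}
\begin{proof}
A \emph{mesh} is the directed grid on $\{1,\dots,M\}^2$ whose arcs increase one coordinate by one. In a mesh, $(i,j)$ reaches $(i',j')$ exactly when $i\le i'$ and $j\le j'$. Its first \emph{port} is the directed path $(1,1),\dots,(M,1)$, and its second port is $(1,1),\dots,(1,M)$. We build gadgets from meshes and from \emph{terminals}, which are vertices without outgoing arcs. A terminal is reached from an initial segment of each port of its gadget. We call the length of this segment its \emph{level} at that port.

\emph{Cell gadgets.} For each cell, take two copies of the triangle $i+j\le M+1$ of a mesh. For each value $a$, add a terminal with an arc from the vertex $(a,M+1-a)$ of each copy. This terminal has level $a$ at the two first ports and level $M+1-a$ at the two second ports. Draw the triangles as mirror images, with the terminals between them. The four ports then lie on the outer boundary, and they run alternately clockwise and counterclockwise.

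Color the cells like a chessboard. Turn the gadgets of the white cells so that their clockwise ports face east and west, and those of the black cells so that these ports face north and south. Any two adjacent cells now face each other with ports of opposite sense.

\emph{Link gadgets.} Between each two adjacent cells, place a mesh with its first port facing the first cell and its second port facing the second cell. The two ports of a mesh have opposite senses. After reflecting its drawing if necessary, each of them has the sense opposite to that of the cell port it faces.

For each allowed pair $(a,a')$, let $i$ and $j$ be the levels of the cell terminals $a$ and $a'$ at the ports facing this mesh. Add a terminal, drawn in an inner face, with one arc from the mesh vertex $(M+1-i,M+1-j)$. Its levels are $M+1-i$ and $M+1-j$.

\emph{Couplers.} Let $p_1,\dots,p_M$ be a cell port, and let $p'_1,\dots,p'_M$ be the link port facing it. Add one more mesh, called a coupler, with arcs
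\[
(i,M)\to p_i,\qquad(M,j)\to p'_j\qquad(1\le i,j\le M).
\]
Since the two ports face each other and have opposite senses, they run in parallel, say downward. Draw the coupler between them as a diamond with $(1,1)$ at the top and $(M,M)$ at the bottom. Its two lower sides run downward beside the ports, so the new arcs do not cross.

The resulting network is planar. No arc leaves a gadget and no arc enters a coupler, so the network is acyclic. Only the corners $(1,1)$ of the $2d^2$ triangles and of the $\kappa=4d(d-1)$ couplers can be sources. Let $b_1$ be the total number of cell and link gadgets.

\emph{The inequality.} Let $T$ be the set of terminals. Let $T'$ consist of one corner $(1,1)$ from each gadget and of all coupler vertices $(i,j)$ with $i+j=M+2$. Define
\[
\phi_1(y)=\sum_{e\in T\cup T'}y_e,\qquad\phi_2(y)=\sum_{t\in T}\nu_t\,y_t,
\]
where $\nu_t$ is the sum of the levels of $t$ at the coupled ports of its gadget.

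Let $y$ be a vertex of $\cY$ whose support lies in $E_V$, where $V\in\cA_1$. A terminal is monitored only by a sensor placed on it, so $\phi_1(y)\le b_1+|T'|$. Suppose that equality holds. Then $V$ consists of the $b_1$ terminals with $y_t=1$, and all of $T'$ is monitored. The corner of a gadget reaches only terminals of that gadget. Hence $V$ contains exactly one terminal of each gadget.

Consider a coupler, and let $h$ and $h'$ be the levels of the selected terminals at its two ports. Its vertex $(i,j)$ is monitored exactly when $i\le h$ or $j\le h'$. If $h+h'\ge M+1$, this holds whenever $i+j=M+2$. If $h+h'\le M$, it fails at $(h+1,M+1-h)$. Thus $h+h'\ge M+1$ at every coupler, and summing gives $\phi_2(y)\ge(M+1)\kappa$.

Equality in the last bound forces $h+h'=M+1$ at every coupler. The level of a cell terminal at any one port determines its value. So each selected link terminal then corresponds to the pair of values selected in its two cells, and this pair is allowed. The selected cell terminals therefore form a solution. Conversely, every solution gives a placement $V$ for which the incidence vector of $E_V$ attains equality in both bounds.

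Finally, put $K=(M+1)\kappa+1$, $\phi=K\phi_1-\phi_2$, and $\theta=K(b_1+|T'|)-(M+1)\kappa$. Since $\phi_2\ge0$, a vertex with $\phi_1(y)<b_1+|T'|$ has $\phi(y)<\theta$. Hence $\phi\le\theta$ is valid, and it is tight exactly at the vertices where both bounds are tight. Projecting onto the cell terminals proves the lemma.
\end{proof}

The couplers are what keeps $s$ small. The condition $h+h'\ge M+1$ is tested by $M-1$ components, and a direct construction would make each of them a source. The mesh feeds all of them from one source.

\subsection{Running Time}

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, satisfiability of 3-CNF formulas with $N$ variables cannot be decided in time $O(2^{\delta N})$. It implies that the existence of a $d$-clique in an $N$-vertex graph cannot be decided in time $f(d)N^{o(d)}$ for any computable $f$~\cite{chen}. Below, NP-hardness refers to polynomial-time Turing reductions.

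\begin{theorem}\label{thm:time}
Consider computing the value of the basic game on acyclic networks.
(i)~On planar networks with $s$ unrestricted, this problem is NP-hard. Under ETH, it cannot be solved in time $f(s)\,n^{o(\sqrt s)}$ for any computable $f$.
(ii)~If $H$ may be any apex graph, the problem is NP-hard for $s=1$.
\end{theorem}
\begin{proof}
We use the grid tiling encoding of the clique problem~\cite[Ch.~14]{cygan}. Given a graph with $N$ vertices, let the $M=N^2$ values of a cell be the ordered pairs of vertices. Horizontally adjacent cells must agree in the first entry, and vertically adjacent cells in the second. The two entries must be equal in a diagonal cell, and adjacent in the graph in any other cell. Conditions on a single cell are imposed through its allowed pairs with a neighbor. This system has a solution exactly when the graph has a $d$-clique. By Lemma~\ref{lem:grid}, this holds exactly when $\max_{y\in\cY}\phi(y)=\theta$.

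Following~\cite{xu}, we compute this maximum from values of the game. Given a rational $y\in[0,1)^{\cE}$, let $\epsilon=\min_e(1-y_e)$ and $w_e=\epsilon/(1-y_e)\in(0,1]$. The value for these criticalities is at most $\epsilon$ exactly when some $\sigma_1$ has $q_{e,\emptyset}(\sigma_1)\le1-y_e$ for all $e$, that is, when $y\in\cY$. Points outside $[0,1)^{\cE}$ are not in the interior of $\cY$. We thus have a weak membership oracle for $\cY$.

The polytope $\cY$ contains the standard simplex and lies in the unit cube. For a convex body with known inner and outer balls, weak optimization reduces in polynomial time to weak membership~\cite[Sec.~4.3]{gls}. As the maximum of $\phi$ is an integer, we obtain it exactly from polynomially many values of games on the same network.

The network has $n=O(d^2N^4)$ and $s\le6d^2$, which proves both claims in~(i). For~(ii), add one vertex with an arc to every source. The new network is an apex graph with $s=1$. A sensor on the new vertex monitors no old component, so the new polytope $\cY$ projects onto the old one. The same reduction therefore applies.
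\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:time} together cover every class of graphs that is closed under taking minors.

\begin{corollary}\label{cor:classes}
Let $\mathcal C$ be a minor-closed class, and consider the basic game on networks with $H\in\mathcal C$.
\begin{enumerate}
\item If $\mathcal C$ omits a planar graph, a NE can be computed in polynomial time for any number of sources.
\item If $\mathcal C$ contains all planar graphs but omits an apex graph, a NE can be computed in time $n^{O(\sqrt s)}$. The problem is NP-hard for unrestricted $s$, and under ETH it has no $f(s)\,n^{o(\sqrt s)}$ time algorithm.
\item If $\mathcal C$ contains all apex graphs, the problem is NP-hard for $s=1$.
\end{enumerate}
\end{corollary}

\subsection{Size of Linear Descriptions}

The next bound needs no complexity assumption, and it also accounts for the disabled sensors.

\begin{theorem}\label{thm:size}
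There is a constant $\gamma>0$ with the following property. For all $s\ge24$ and $r\ge0$, there are arbitrarily large acyclic planar networks with at most $s$ sources, and budgets $b_1$, for which every linear description of $\cQ$ has size at least $n^{\gamma(r+1)\sqrt s}$.
\end{theorem}
\begin{proof}
Let $d=\lfloor\sqrt{s/6}\rfloor\ge2$. For $\ell\ge1$, let $\Sigma_\ell$ be the following grid system. Its $4^\ell$ values are the pairs of binary strings of length $\ell$. Horizontally adjacent cells agree in the first string, vertically adjacent cells agree in the second, and the two strings of a diagonal cell are equal. The solutions correspond to the vectors $\xi=(\xi_1,\dots,\xi_d)\in\{0,1\}^{d\ell}$, with cell $(i,j)$ holding $(\xi_i,\xi_j)$.

The product of any two bits of $\xi$ is determined by the value of one cell. Hence the solution polytope maps linearly onto the correlation polytope
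\[
\operatorname{conv}\{\xi\xi^{\mathsf T}\mid\xi\in\{0,1\}^{d\ell}\}.
\]
Every linear description of the latter has size at least $1.5^{d\ell}$~\cite{kaibel}. The least size of a description does not increase when we pass to a face or to an affine image.

Suppose that $r\le1$, and apply Lemma~\ref{lem:grid} to $\Sigma_\ell$. Keeping only the coordinates with $R=\emptyset$ maps $\cQ$ onto the guarantee polytope for $r=0$. So every description of $\cQ$ has size at least $1.5^{d\ell}$. Since $n=O(d^216^\ell)$, we have $n\le32^\ell$ for large $\ell$, and the claim follows.

Suppose that $r\ge2$, and put $h=\lfloor r/2\rfloor\ge(r+1)/4$. We encode $\Sigma_{h\ell}$. For each cell, take a vertex with arcs to $h$ hubs, and give each hub arcs to $4^\ell$ terminals of its own. Identify the $4^{h\ell}$ values of the cell with the choices of one terminal for each of its hubs. For each two adjacent cells, add a source with arcs to their two vertices. This network is acyclic and planar, it has $2d(d-1)\le s$ sources, and $n\le8^\ell$ for large $\ell$. Let $b_1=hd^2$.

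Consider the face of $\cQ$ defined by the following conditions:
\begin{itemize}
\item the sum of $1-q_{t,\emptyset}$ over all terminals $t$ attains its upper bound $b_1$;
\item $q_{u,\emptyset}=0$ for every hub $u$;
\item $q_{e,R}=0$ for every source $e$ and every set $R$ of $2h\le r$ terminals that encodes a forbidden pair of values of its two cells.
\end{itemize}
At a vertex $q\ge q(V)$ of this face, the first two conditions force $V$ to consist of one terminal for each hub, namely the terminals with $q_{t,\emptyset}=0$. For a source $e$, the set $V\cap D(e)$ then has $2h$ elements and encodes the values of its two cells. The third condition says that this pair is allowed. Conversely, each solution gives a placement $V$ with $q(V)$ on the face. The face thus maps affinely onto the solution polytope of $\Sigma_{h\ell}$, and every description of $\cQ$ has size at least $1.5^{dh\ell}$.
\end{proof}

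\section{Conclusion}\label{sec:conclusion}

We solved the monitoring game with upstream detection exactly on planar and apex-minor-free networks, in time that is polynomial when the numbers of sources and of disabled locations are fixed. The numbers of sensors and of targets are unrestricted. The operator has an equilibrium strategy that randomizes district by district. For the basic game, the square root in the exponent is optimal under ETH, and no further minor-closed class admits a polynomial algorithm for one source unless P${}={}$NP.

Three questions remain. The constant in our exponent is large and we have run no experiments, so it is open whether the hierarchy can speed up column generation in practice. The factor $r+1$ is proved necessary for linear descriptions of $\cQ$, but not for arbitrary algorithms. Finally, Lemma~\ref{lem:few} relies on the transitivity of reachability, so detection deadlines and changing flow directions are outside the scope of our results.

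\section*{Appendix: Proof of Proposition~\ref{prop:apex}}

We use the structure theorem of Dvo\v{r}\'ak and Thomas~\cite[Theorem~12]{dvorak}, specialized to an excluded apex graph and stated in terms of tree decompositions. For every apex graph $J$, there is a constant $c$ such that every graph $H$ with no $J$ minor has a tree decomposition of the following kind. Each bag is the vertex set of a graph $P$, called a piece, that contains all edges of $H$ within the bag. Two adjacent bags intersect in a clique of both pieces. Each piece has a set $A_0$ of at most $c$ vertices such that $P-A_0=P_0\cup P_1\cup\dots\cup P_m$, where $m\le c$ and:
\begin{enumerate}
\item $P_0$ is drawn in a surface of Euler genus at most $c$.
\item The graphs $P_1,\dots,P_m$, called vortices, are vertex-disjoint. There are $m$ disjoint closed disks in the surface. The $i$th disk meets $P_0$ exactly in the vertices that $P_0$ shares with $P_i$. These \emph{boundary vertices} lie on the boundary of the disk.
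\item Each vortex has a tree decomposition along a path, with one bag $B_v$ for each of its boundary vertices $v$, in their order around the disk. Here $v\in B_v$ and $|B_v|\le c$.
\item Every neighbor of a vertex of $A_0$ lies in $A_0$ or in a vortex.
\end{enumerate}
By 1) and 3), any $t$ vertices of a piece span $O(t)$ edges. Hence cliques in pieces have size at most a constant $c'$. Our treatment of vortices below follows~\cite[Lemma~10]{dvorak}.

\emph{Restricting the forest to a piece.} Let $P$ be a piece with vertex set $W$. For each connected component of $H-W$, its neighbors in $W$ lie in the intersection of $W$ with one adjacent bag, so they form a clique of $P$.

Define a forest $F_P$ on $W$ by letting the parent of $u$ be its nearest proper $F$-ancestor in $W$, if there is one. This parent is adjacent to $u$ in $P$, because the two vertices are either adjacent in $H$ or both neighbors of one connected component of $H-W$. A tree of $F$ whose root is in $W$ contributes one root to $F_P$. A tree whose root lies in a connected component of $H-W$ contributes only roots that are neighbors of this component. So $F_P$ has at most $c's$ trees. Each of its root paths is contained in a root path of $F$.

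\emph{Decomposing a piece.} Add to $P_0$ the edges between consecutive boundary vertices of each vortex. Inside the $i$th disk, add a vertex $z_i$ adjacent to all boundary vertices of $P_i$. The resulting graph $P_0^+$ is drawn in the same surface.

Define a spanning forest $F^+$ of $P_0^+$ as follows. Each $z_i$ is a root, and the boundary vertices of $P_i$ are its children. Every other vertex of $P_0$ keeps its parent from $F_P$, if it has one. This is possible because, by 2) and 4), all edges of $P$ at such a vertex belong to $P_0$. The forest $F^+$ has at most $c's+c$ trees. Each of its root paths contains at most one boundary vertex and, apart from a vertex $z_i$, lies in a root path of $F_P$.

By Lemma~\ref{lem:surface}, $P_0^+$ has a tree decomposition in which every bag lies in $k=O(\sqrt s)$ root paths of $F^+$. (If $P_0^+$ is empty, take one empty bag.) In particular, every bag contains at most $k$ boundary vertices. In each bag, delete the vertices $z_i$, add $A_0$, and add $B_v$ for every boundary vertex $v$ that was in the bag.

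The new bags cover all vertices and edges of $P$. For a vertex $u$ of a vortex, the boundary vertices $v$ with $u\in B_v$ form a path in $P_0^+$, and this path contains $u$ if $u$ is a boundary vertex. The new bags containing $u$ are those that met this path, so they form a subtree. We thus have a tree decomposition of $P$. Every added vertex lies on its own root path, so each bag lies in at most $k+ck+c=O(\sqrt s)$ root paths of $F$.

\emph{Joining the pieces.} The intersection of two adjacent pieces is a clique of both, so it lies in one bag of each of their decompositions. Join these two bags by an edge. Doing so for all adjacent pieces gives a tree decomposition of $H$ in which every bag lies in $O(\sqrt s)$ root paths of $F$. All constants depend only on $J$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{source} J.~Milo\v{s}evi\'c, M.~Dahan, S.~Amin, and H.~Sandberg, ``A network monitoring game with heterogeneous component criticality levels,'' arXiv:1903.07261, 2019.

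\bibitem{dahan} M.~Dahan, L.~Sela, and S.~Amin, ``Network inspection for detecting strategic attacks,'' \emph{Oper. Res.}, vol.~70, 2022.

\bibitem{journal} J.~Milo\v{s}evi\'c, M.~Dahan, S.~Amin, and H.~Sandberg, ``Strategic monitoring of networked systems with heterogeneous security levels,'' arXiv:2304.04131, 2023.

\bibitem{mccann} B.~McCann and M.~Dahan, ``Network inspection using heterogeneous sensors for detecting strategic attacks,'' arXiv:2302.05009, 2023.

\bibitem{xu} H.~Xu, ``The mysteries of security games: Equilibrium computation becomes combinatorial algorithm design,'' in \emph{Proc. ACM Conf. on Economics and Computation}, 2016.

\bibitem{bordewich} M.~Bordewich, C.~Semple, and K.~Wicke, ``On the complexity of optimising variants of phylogenetic diversity on phylogenetic networks,'' arXiv:2107.07834, 2021.

\bibitem{jones} M.~Jones and J.~Schestag, ``Maximizing all-paths phylogenetic diversity: Parameterized approaches for networks,'' arXiv:2607.12670, 2026.

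\bibitem{marx} D.~Marx and M.~Pilipczuk, ``Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams,'' in \emph{Proc. European Symp. on Algorithms}, 2015.

\bibitem{thorup} M.~Thorup, ``Compact oracles for reachability and approximate distances in planar digraphs,'' \emph{J. ACM}, vol.~51, 2004.

\bibitem{eppstein} D.~Eppstein, ``Diameter and treewidth in minor-closed graph families,'' \emph{Algorithmica}, vol.~27, 2000.

\bibitem{buixuan} B.-M.~Bui-Xuan, J.~A.~Telle, and M.~Vatshelle, ``Fast dynamic programming for locally checkable vertex subset and vertex partitioning problems,'' \emph{Theoret. Comput. Sci.}, vol.~511, 2013.

\bibitem{belmonte} R.~Belmonte and M.~Vatshelle, ``Graph classes with structured neighborhoods and algorithmic applications,'' \emph{Theoret. Comput. Sci.}, vol.~511, 2013.

\bibitem{martin} R.~K.~Martin, R.~L.~Rardin, and B.~A.~Campbell, ``Polyhedral characterization of discrete dynamic programming,'' \emph{Oper. Res.}, vol.~38, 1990.

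\bibitem{cygan} M.~Cygan \emph{et al.}, \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{ast} N.~Alon, P.~Seymour, and R.~Thomas, ``A separator theorem for nonplanar graphs,'' \emph{J. Amer. Math. Soc.}, vol.~3, 1990.

\bibitem{rs} N.~Robertson and P.~D.~Seymour, ``Graph minors. V. Excluding a planar graph,'' \emph{J. Combin. Theory Ser. B}, vol.~41, 1986.

\bibitem{chen} J.~Chen, X.~Huang, I.~A.~Kanj, and G.~Xia, ``Strong computational lower bounds via parameterized complexity,'' \emph{J. Comput. System Sci.}, vol.~72, 2006.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{kaibel} V.~Kaibel and S.~Weltge, ``A short proof that the extension complexity of the correlation polytope grows exponentially,'' \emph{Discrete Comput. Geom.}, vol.~53, 2015.

\bibitem{dvorak} Z.~Dvo\v{r}\'ak and R.~Thomas, ``List-coloring apex-minor-free graphs,'' arXiv:1401.1399, 2014.

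\end{thebibliography}

\end{document}
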